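# Learning Every Regular Graph under a Random Port Numbering

Claude

*Autonomous unpublished manuscript*

## Abstract

A regular graph whose edges are numbered at each vertex is a finite automaton, and a sequence of numbers describes a path in it. We study learning from uniformly random paths when an adversary chooses the graph and only the numbering is random. Fix a degree $s\ge3$. We prove that for every connected undirected $s$-regular graph on $n$ vertices, with high probability, the endpoint distributions conditioned on the last $O(\log n)$ labels form a matrix of full rank and polynomial condition number. In a bipartite graph this holds on each side. The Angluin–Chen reconstruction algorithm assumes this property, which Chen supported by experiments for random regular graphs. We then show that the learner need not see the endpoint. One bit of it, assigned by an adversary who knows the numbering, is enough for proper learning in polynomial time from statistical queries on paths of polynomial length. No assumption is made on expansion, girth or diameter.

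## 1 Introduction

Learning a finite automaton from labeled examples is cryptographically hard in the worst case [12]. A long line of work therefore asks how much of the target must be random before learning becomes easy. A target has three parts: its graph, the labels on its edges, and the outputs at its vertices. In graph exploration the graph is the object of interest and is seldom random, while the edge labels, called *port numbers*, are incidental.

Angluin and Chen [1] gave an algorithm that reconstructs a random automaton from the endpoints of random paths, and Chen [3] extended it to random regular graphs. The algorithm solves linear systems with a matrix $P_A$ whose rows are the endpoint distributions given each suffix of logarithmic length. Its guarantee is conditional on $P_A$ having full rank and a polynomially bounded pseudoinverse. Both papers support this condition by experiments. Chen asks for a larger class of graphs to which the method applies, and points out that fast mixing will not suffice, since $P_A$ degenerates on permutation automata.

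We show that the missing asymmetry can come entirely from the port numbers. Our main theorem bounds the condition number of $P_A$ for *every* connected undirected graph of fixed degree $s\ge3$, under almost every numbering. It covers expanders, grids, trees and graphs with bottlenecks alike. In particular, it proves Chen's assumption for random regular undirected graphs of fixed degree. We then use the theorem to learn from one arbitrary bit of the endpoint, such as whether the path returned to its start. Table 1 compares the settings.

| Work | Graph | Ports | Outputs | Observation | Guarantee |
|---|---|---|---|---|---|
| [7] | arbitrary | arbitrary | random | a bit at every step | polynomial |
| [1, 3] | random | random | none | endpoint | conditional |
| [4] | random | random | arbitrary | final bit | polynomial |
| Theorem 2 | arbitrary undirected, non-bipartite | random | none | endpoint | polynomial, exact |
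| Theorem 3 | arbitrary undirected | random | arbitrary | final bit | polynomial, proper |

Table 1: Learning automata from random paths

### Related works

Freund et al. [7] introduced the idea of a worst-case graph with a random labeling. They randomize the outputs, and their learner sees an output after every letter. For one output per word, the learnability of uniformly random automata from uniform words was posed in [2, 6]. Cheng [4] recently settled it for the binary alphabet, and this is the closest result to ours. That proof uses the fact that two walks driven by a common word equilibrate in logarithmic time, which fails on slowly mixing graphs. Cheng's theorem treats a directed model and all word lengths, so neither result contains the other.

Our one-bit learner adapts the sequential singular value decomposition of tensor trains [13] and of matrix product state tomography [5]. It is also related to spectral learning [8] and to learning from conditional samples [9]. The main work is in the conditioning theorem, which lets this method run on passive data.

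## 2 Random paths on randomly numbered graphs

Section 2.1 fixes notation and Section 2.2 states the main theorem. Section 2.3 outlines the proof, which is given in full in Appendices A to C.

### 2.1 Preliminaries

A graph $G$ on a set $V$ of $n$ vertices is *undirected and $s$-regular* if every vertex has $s$ outgoing arcs and there are as many arcs from $u$ to $v$ as from $v$ to $u$. Loops and parallel arcs are allowed, so any graph of maximum degree at most $s$ can be padded with loops. We assume $G$ is connected. Its *classes* are its two sides if it is bipartite. Otherwise $V$ is the only class. We write $B_r(v)$ for the ball of radius $r$ about $v$. A *geodesic* is a shortest path.

A *port numbering* labels the arcs leaving each vertex bijectively by $\Sigma=\{1,\dots,s\}$. In a *random* numbering these bijections are uniform and independent. Let $v\cdot y$ be the vertex reached from $v$ along the word $y$. Define $M_y$ by $e_vM_y=e_{v\cdot y}$, where the $e_v$ are the standard row vectors. The walk matrix $P=\frac1s\sum_\sigma M_\sigma$ does not depend on the numbering, and $\mathbf 1P=\mathbf 1$ for the all-ones row vector $\mathbf 1$. The column $1_X$ is the indicator of $X\subseteq V$.

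To picture $xM_y$, put a *token* of weight $x(v)$ on each vertex $v$ and let all tokens read $y$. Tokens that meet stay together.

A *polynomial* is a finite real combination of words, $q=\sum q_yy$. Its degree is the length of its longest word. We put $\|q\|=\sum|q_y|$ and $q(M)=\sum q_yM_y$. For a column vector $c$ let

$$\eta_j(c)=\max_{|y|\le j}|\mathbf 1M_yc|,\qquad\text{so that}\qquad |\mathbf 1q(M)c|\le\|q\|\,\eta_{\deg q}(c).$$

The maximum is attained at length exactly $j$, because $\mathbf 1M_y$ is the average of the vectors $\mathbf 1M_{\sigma y}$.

Throughout, $s\ge3$ and $\gamma>0$ are fixed and $n$ is sufficiently large. All constants depend only on $s$ and $\gamma$. Logarithms are in base 2.

### 2.2 The main theorem

**Theorem 1** *There is a constant $C$ such that the following holds with $\ell=\lceil C\log n\rceil$. For every connected undirected $s$-regular graph on $n$ vertices, with probability at least $1-n^{-\gamma}$ over the port numbering, every vector $c$ supported on one class satisfies*

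$$\max_{y\in\Sigma^\ell}|\mathbf 1M_yc|\ \ge\ n^{-C}\|c\|_\infty .$$

We call such a numbering *well conditioned*. The order of $\ell$ is optimal, since full rank requires $s^\ell\ge n/2$. The conclusion cannot hold for all numberings, because the natural numbering of a Cayley graph has $\mathbf 1M_y=\mathbf 1$ for every $y$.

We prove the theorem in the following local form.

**Proposition 1** *Let $w,w'$ have a common neighbor. With probability at least $1-n^{-\gamma-2}$, every $c\in\mathbb R^V$ satisfies $|c(w)-c(w')|\le n^{O(1)}\eta_{O(\log n)}(c)$.*

To deduce Theorem 1, take a union bound over the pairs. Any two vertices of a class are joined by a chain of fewer than $n$ such pairs. Also, the mean of $c$ on its class is at most $|\mathbf 1c|=\eta_0(c)$ in absolute value. Hence $\|c\|_\infty\le n^{O(1)}\eta_{O(\log n)}(c)$.

### 2.3 Outline of the proof

The numbering contains only $O(n)$ random bits, too few for a union bound over $c$ at the required precision. We count dimensions instead.

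We reveal everything except the order of two labels at certain vertices, called switches. This leaves independent signs $\omega_a$. For many sets $T$ of switches, we build a fixed polynomial that turns $e_w$ into $\prod_{a\in T}\omega_a\,(e_w-e_{w'})$. These products of signs are orthogonal. So if $c(w)\ne c(w')$, the function $z\mapsto c(w\cdot z)$ cannot be close to a space of small dimension that was fixed before the signs were drawn (Appendix A.1).

It remains to show that when $\eta_{O(\log n)}(c)$ is small, this function *is* close to such a space. The obstacle is that $\mathbf 1$ has a token on every vertex, and the other tokens also pass through the switches.

If the diameter is large, we cancel all tokens far ahead of one chosen token by linear algebra. That token then outruns the rest along a geodesic (Appendix A.2) and arrives at $w$ alone. The others are too far away to reach the switches (Appendix B).

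If the diameter is $O(\log n)$, there is no room for this. We instead isolate a token at each of $n^{\Omega(1)}$ switches, and use these vectors to cancel any token about to leave a switch. A token needs only a bounded number of such corrections (Appendix C).

## 3 Reconstructing regular graphs from random paths

### 3.1 Preliminaries

An example consists of a uniform word $x\in\Sigma^t$ and a label determined by $v_0\cdot x$, where $v_0$ is an unknown start vertex. The learner knows $n$, $s$ and $t$. A *statistical query* [11] returns the expectation of a given $[-1,1]$-valued function of the example, up to an additive tolerance. Such queries can be simulated from random examples. We count time in arithmetic operations. Singular vectors are needed only to inverse-polynomial accuracy.

### 3.2 Learning from endpoints

Let $G$ be non-bipartite and let the label be $v_0\cdot x$. Put $p_y=\mathbf 1M_y/n$, and let $P_A$ have rows $p_y$ for $y\in\Sigma^\ell$. The algorithm of [1, 3] estimates these rows, solves $p_yM_\sigma=p_{y\sigma}$ for each column of $M_\sigma$ by least squares, and rounds.

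**Theorem 2** *For a well-conditioned numbering of a non-bipartite graph, $P_A$ has rank $n$ and $\|P_A^\dagger\|_\infty\le n^{O(1)}$. There is a constant $C'$ such that, for $t\ge n^{C'}$ and tolerance $n^{-C'}$, the algorithm recovers the graph and its numbering exactly in polynomial time.*

**Proof** By Theorem 1, the least singular value of $P_A$ is at least $\lambda=n^{-C-3/2}$. The matrix has $s^\ell=n^{O(1)}$ rows, so the first claim follows. By Lemma 6 in Appendix D, all entries of $p_y$ and $p_{y\sigma}$ can be estimated to any inverse-polynomial accuracy $\tau$. A true column of $M_\sigma$ has at most $s$ ones, so its residual in the perturbed system is at most $(s+1)s^{\ell/2}\tau$. The perturbed matrix has least singular value at least $\lambda-\tau\sqrt{ns^\ell}$. For small enough $\tau=n^{-O(1)}$, the least-squares error is below $1/2$. ■

A random $s$-regular undirected graph is connected and non-bipartite with probability $1-o(1)$ [3, Lemmas 11 and 12]. Theorem 2 therefore covers Chen's model $\mathrm{RG}(s)$ for every fixed $s\ge3$.

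### 3.3 Learning from one bit

Now let the label be $f(v_0\cdot x)$ for an unknown $f:V\to\{0,1\}$.

**Theorem 3** *There are a constant $C'$ and a randomized statistical query algorithm with the following property. Take any connected undirected $s$-regular graph with a well-conditioned numbering, any $v_0$ and $f$, any $\epsilon\in(0,1)$, and any $t\ge n^{C'}\log(2/\epsilon)$. The algorithm runs in time $\mathrm{poly}(n,t,1/\epsilon)$ with tolerance $1/\mathrm{poly}(n,1/\epsilon)$. With probability at least $9/10$, it outputs a deterministic automaton with at most $n$ states whose error on uniform words of length $t$ is at most $\epsilon$.*

The label may depend on polynomially many letters, so we cannot tabulate suffixes. The algorithm works backward from the end of the word. It maintains $n$ functions of the last $j$ letters that nearly span all the functions $z\mapsto f(u\cdot z)$. Adding a letter gives $sn$ functions. Their correlations with the label, conditioned on the preceding $\ell$ letters, show which $n$ combinations to keep. Theorem 1 guarantees that the discarded combinations matter little at every vertex. Appendix D gives the details.

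## 4 Other applications and discussion

Theorem 1 also gives short reset words. Suppose $G$ is non-bipartite and $X$ is a nonempty proper subset of $V$. For $c=1_X-(|X|/n)1_V$, the number $\mathbf 1M_yc$ is the size of the preimage of $X$ under $y$, minus $|X|$. It has mean zero over $y\in\Sigma^\ell$ and is not identically zero. So some $y$ enlarges $X$. Iterating, as in Kari's extension argument [10], shows that almost every numbering of $G$ has a word of length $O(n\log n)$ that sends all vertices to one. Kari's bound for arbitrary synchronizing Eulerian automata is quadratic.

Our exponents are large and grow with $s$, so the results do not explain the very short suffixes that suffice in the experiments of [3]. Growing degree and short paths are also not covered. Finally, the proof uses reverse arcs throughout, and we do not know whether it extends to regular digraphs.

## Appendix A Two tools for the proof of Theorem 1

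Fix $w,w'$ as in Proposition 1.

### A.1 Switches

A *gadget* is a path $a_0,a_1,\dots,a_{2s}$ of distinct vertices such that

1. $a_i\cdot1=a_{i+1}$ for $i=0$ and for $2\le i<2s$;
2. $a_{2\sigma-2}\cdot\sigma=a_{2\sigma-3}$ and $a_{2\sigma-1}\cdot\sigma=a_{2\sigma-2}$ for $2\le\sigma\le s$;
3. $\{a_1\cdot1,\ a_1\cdot2\}=\{a_0,a_2\}$.

At most two labels are prescribed at each of $2s$ vertices. So a given path is a gadget with probability at least $\kappa=s^{-4s}$.

We call $a=a_1$ the *switch* of the gadget and put $\delta_a=e_{a_2}-e_{a_0}$. Its *sign* $\omega_a$ is $+1$ if $a\cdot1=a_2$, and $-1$ otherwise. Exchanging labels 1 and 2 at $a$ preserves the gadget and flips the sign.

In this subsection $S$ is a set of switches of vertex-disjoint gadgets, and the numbering is fixed except for the signs of $S$. Write $\omega_T=\prod_{a\in T}\omega_a$.

**Lemma 1** *There is an integer $C_1=C_1(s)$ with the following property. Let a nonempty $T\subseteq S$ lie on a closed walk through $w$ of length at most $\Lambda$, where $\Lambda\ge1$. Then one polynomial $q_T$, with $\deg q_T\le C_1\Lambda$ and $\|q_T\|\le2^{C_1\Lambda}$, satisfies*

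$$e_w\,q_T(M)=\omega_T\,(e_w-e_{w'})\quad\text{for all }\omega .$$

**Proof** Say that $x'$ is *derived* from $x$ at cost $j$ if $x'=xq(M)$ for all $\omega$, where $q$ does not depend on $\omega$, $\deg q\le j$ and $\|q\|\le2^j$. Costs add under composition. A combination of boundedly many derived vectors with bounded coefficients costs their maximum cost plus $O(1)$. A derivation remains valid when both vectors are multiplied by the same product of signs.

*Reading a sign.* We have $\delta_aM_1=e_{a_3}-e_{a_1}$. Hence $\delta_aM_1M_2$ equals $\delta_a$ if $\omega_a=1$ and equals $0$ otherwise. That is,

$$\delta_a(2M_1M_2-I)=\omega_a\delta_a. \tag{1}$$

So $\delta_a$ and $\omega_a\delta_a$ are derived from each other at cost $O(1)$.

*Inside a gadget.* For either sign, $\delta_aM_1(M_1+M_2)-\delta_a=e_{a_4}-e_{a_2}$. Applying powers of $M_1$ and adding, we derive $e_{a_i}-e_{a_j}$ whenever $i\equiv j\pmod 2$. For $\sigma\ge2$, apply $M_\sigma$ to $e_{a_2}-e_{a_{2\sigma-2}}$ and to $e_{a_3}-e_{a_{2\sigma-1}}$, and use condition 2. For $\sigma=1$ use condition 1. In this way we derive from $\delta_a$, at cost $O(1)$,

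$$e_{a_2}M_\sigma-e_{a_3}\quad\text{and}\quad e_{a_3}M_\sigma-e_{a_2}\qquad(\sigma\in\Sigma). \tag{2}$$

*Taking a step.* Suppose we have derived $e_v-\mu$, and also $\mu M_\sigma-\mu'$ for all $\sigma$. Then we derive $e_vM_\sigma-\mu'$ for all $\sigma$. We claim that this yields $e_{v'}-\mu'$ for every neighbor $v'$ of $v$, at extra cost $O(1)$.

This is immediate unless $v=b\in S$ and $v'\in\{b_0,b_2\}$. In that case the vectors for $\sigma=1,2$ have sum $e_{b_0}+e_{b_2}-2\mu'$ and difference $\omega_b\delta_b$. By (1) we obtain $\delta_b$, and hence both required vectors.

*Visiting $T$.* From $e_w$, iterate the step with $\mu=\mu'=0$. From $\delta_a$, iterate it with $\{\mu,\mu'\}=\{e_{a_2},e_{a_3}\}$, using (2) and beginning with $e_{a_2}-e_{a_2}=0$. In both cases we derive $e_{v'}-e_{v''}$ for any two neighbors $v',v''$ of any vertex $v$. The cost is $O(1+d)$, where $d$ is the distance to $v$ from $w$ or $a$ respectively.

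Each $\delta_b$ has this form, and so does $e_w-e_{w'}$. Follow the closed walk and apply (1) once at each switch of $T$. The total cost is $O(\Lambda)$. ■

**Lemma 2** *Let $\mathcal T$ be a family of sets satisfying the hypothesis of Lemma 1, and put $K=C_1\Lambda$. Let $H$ be a linear space of functions on $\Sigma^{\le K}$ that does not depend on $\omega$. For uniform $\omega$, with probability at least $1-2\dim H/|\mathcal T|$, all $c\in\mathbb R^V$ and $h\in H$ satisfy*

$$|c(w)-c(w')|\le 2^{K+1}\max_{|z|\le K}|c(w\cdot z)-h(z)| .$$

**Proof** Extend $h$ linearly to polynomials. The vectors $(h(q_T))_{T\in\mathcal T}$ form a fixed space $H'$ of dimension at most $\dim H$. The vector $\Omega=(\omega_T)_{T\in\mathcal T}$ has identity second-moment matrix. So its projection onto $H'$ has expected squared length $\dim H'$. By Markov's inequality, with the stated probability, $\Omega$ is at distance at least $\sqrt{|\mathcal T|/2}$ from $H'$.

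By Lemma 1, each coordinate of $(c(w)-c(w'))\Omega-(h(q_T))_T$ is at most $2^K\max_z|c(w\cdot z)-h(z)|$ in absolute value. Comparing Euclidean lengths proves the lemma. ■

### A.2 Outrunning the other tokens

Let $u_0,u_1,\dots$ be a geodesic of length at least $L$. The *height* of a vertex is its distance from $u_0$, and $B_r=B_r(u_0)$. At each $u_i$ fix a *down arc* to $u_{i-1}$ and an *up arc* to $u_{i+1}$, where these vertices exist.

The *run word* $y\in\Sigma^L$ lists the labels of the down arcs from $u_L$ to $u_0$. Let all tokens read $y$. Call a token *high* if it starts outside $B_{L-k}$. Let $\mathcal E$ be the event that at time $L-k$, every high token is at $u_k$ or outside $B_{3k}$.

This event depends only on the ports in $B_{L+2k}\setminus\{u_0\}$. It implies the following.

(∗) Every high token either first reaches $u_0$ at time $L$, or never reaches $u_0$ and ends outside $B_{2k}$.

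**Lemma 3** *There is an integer $C_2=C_2(s)\ge5$ such that $\Pr[\mathcal E]\ge1-2^{-k}$ whenever $k\ge1$ and $L=C_2k$.*

**Proof** Put $L'=L-k$. A violating token follows a sequence of arcs through vertices $v_0,\dots,v_{L'}$ with $v_0\notin B_{L'}$, $v_{L'}\in B_{3k}$, and $v_i\ne u_{L-i}$ for all $i$. This walk misses $u_0$, and at most $3k$ of its steps fail to descend.

Every vertex other than $u_0$ has a lower neighbor. So at most $s-1$ of its $s$ incoming arcs descend. Counting backward from $v_{L'}$, the number of such walks is at most

$$s^{3k+1}\sum_{j\le3k}\binom{L'}{j}s^j(s-1)^{L'-j}\le s^{3k+1}(2C_2)^{3k}(s-1)^{L'}.$$

A token follows a given walk only if, for each $i<L'$, the arc leaving $v_i$ has the same label as the down arc of $u_{L-i}$. Consider the smaller of the heights of these two distinct vertices. It exceeds $L-k$ at $i=0$, is at most $k+1$ at $i=L'-1$, and drops by at most one per step. It therefore reaches a new minimum at least $L-2k$ times.

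At each such time, one of the two vertices has appeared in no earlier condition. The labels then agree with conditional probability $1/s$. So the walk is followed with probability at most $s^{k-L'}$, and

$$1-\Pr[\mathcal E]\le s^{4k+1}(2C_2)^{3k}(1-1/s)^{(C_2-1)k}.$$

This is at most $2^{-k}$ when $C_2$ is large enough. ■

## Appendix B Proof of Theorem 1 for graphs of large diameter

Put $m=\lceil(\gamma+6)\log n\rceil$. Cut a path into disjoint blocks of $2s+1$ vertices. The blocks are gadgets independently, each with probability at least $\kappa$. By the Chernoff bound there is an even $\Lambda=O(\log n)$, with $\Lambda\ge m$, such that the first $\Lambda/2$ vertices contain $m$ gadget blocks with probability at least $1-n^{-\gamma-3}$. Set

$$K=C_1\Lambda,\qquad k=2(K+\Lambda),\qquad L=C_2k,\qquad D_0=2(L+k+1)=O(\log n).$$

Here we prove Proposition 1 when the diameter is at least $D_0$. There is then a geodesic $w=u_0,u_1,\dots,u_{L+k+1}$, and we use the notation of Appendix A.2.

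**Lemma 4** *With probability at least $1-n^{-\gamma-3}$, there is a polynomial $q$ of degree at most $L+k$ and norm $n^{O(1)}$ such that $\mathbf 1q(M)=e_w+\xi$, where $\xi$ vanishes on $B_{2k}$.*

**Proof** Condition on the ports in $B_L$. They determine the run word $y$ and the set $U=\{v:v\cdot y=w\}$, which satisfies $u_L\in U\subseteq B_L$.

For $j\le k$ put $F_j(X)=(\mathbf 1M_z1_X)_{z\in\Sigma^j}$. Let $H_j$ be the span of the vectors $F_j(\{v\})$ with $v\in B_{L-k}$. For $j<k$, let $H_j'$ be the span of the functions $z\mapsto h(\sigma z)$ with $h\in H_{j+1}$ and $\sigma\in\Sigma$. The conditioning fixes these spaces, and $\dim H'_j\le sn$. We show that some $F_{j+1}(U)$ is far from $H_{j+1}$.

For $z\in\Sigma^j$ put $\Gamma_j(z)=1_U(u_{L+j}\cdot z)$. If $\sigma$ and $\tau$ label the down and up arcs at $u_{L+j+1}$, then

$$\Gamma_{j+1}(\sigma z)=\Gamma_j(z),\qquad\Gamma_{j+1}(\tau z)=0. \tag{3}$$

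Let $\Pi_j$ be the orthogonal projection onto the $j$-th tensor power of the sum-zero subspace of $\mathbb R^\Sigma$. Contracting the first factor with the unit vector $(e_\sigma-e_\tau)/\sqrt2$ gives $\|\Pi_{j+1}\Gamma_{j+1}\|_2^2\ge\frac12\|\Pi_j\Gamma_j\|_2^2$. Since $\Gamma_0=1$, we obtain $\|\Pi_j\Gamma_j\|_2^2\ge2^{-j}$.

For each $1\le i\le j$, apply one permutation of $\Sigma$ to the labels at all vertices of height $L+i$. This preserves the conditional law. Only strictly descending walks contribute to $\Gamma_j$, so the effect is to permute the letters separately in each of its $j$ positions.

The image of $\Pi_j$ is an absolutely irreducible representation of this product of symmetric groups, of dimension $(s-1)^j$. By Schur's lemma, the unit vector $\Pi_j\Gamma_j/\|\Pi_j\Gamma_j\|_2$ has second-moment matrix $(s-1)^{-j}\Pi_j$. Its projection onto $\Pi_jH'_j$ thus has expected squared length at most $sn2^{-j}$. By Markov's inequality, the event

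$$A_j:\quad\operatorname{dist}(\Gamma_j,H_j')\ge2^{-(j+1)/2}$$

fails with probability at most $2sn2^{-j}$.

Now reveal the ports in order of height. Both $A_j$ and $F_j(U)$ are determined by the ports in $B_{L+j}$. The ports at $u_{L+j+1}$ affect $F_{j+1}(U)$ only through its summand $\Gamma_{j+1}$. By (3), exchanging the labels of the up and down arcs there changes $F_{j+1}(U)$ by a vector whose restriction to words beginning with $\sigma$ is $\pm\Gamma_j$.

On $A_j$, at least one of these two numberings therefore has

$$\operatorname{dist}(F_{j+1}(U),H_{j+1})\ge2^{-(j+3)/2}\ge2^{-k}. \tag{4}$$

So on $A_j$, (4) has conditional probability at least $1/2$ given the ports in $B_{L+j}$. Using all $j$ with $k/2\le j<k$, we get (4) for some $j$ except with probability $(1+4sn)2^{-k/2}$.

By (4), there is a coefficient vector of Euclidean length at most $2^k$ that is orthogonal to $H_{j+1}$ and has inner product 1 with $F_{j+1}(U)$. It defines a polynomial $q_0$ of norm at most $2^ks^{k/2}$. The vector $\mathbf 1q_0(M)$ vanishes on $B_{L-k}$ and has total weight 1 on $U$. On $\mathcal E$, property (∗) shows that $q=q_0y$ is as required. By Lemma 3, the total failure probability is at most $(2+4sn)2^{-k/2}\le n^{-\gamma-3}$. ■

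To finish, let $S$ consist of the switches of the first $m$ gadget blocks of the geodesic. This choice does not depend on their signs, so the signs are uniform given everything else. Let $\mathcal T$ be the family of nonempty subsets of $S$.

Let $H$ be spanned by the indicator functions of the sets $\{z\in\Sigma^{\le K}:v\cdot z=v'\}$, for $v\notin B_{2k}$ and $v'\in V$. These walks cannot reach $S$. Hence $H$ does not depend on the signs, and $\dim H\le n^2$. Lemma 2 fails with probability at most $2n^2/(2^m-1)\le n^{-\gamma-3}$.

Suppose the conclusions of Lemmas 2 and 4 both hold; we do not need them to be independent. For any $c$, the function $h(z)=-\xi M_zc$ lies in $H$, and

$$|c(w\cdot z)-h(z)|=|\mathbf 1q(M)M_zc|\le n^{O(1)}\eta_{L+k+K}(c).$$

Lemma 2 gives Proposition 1, with failure probability at most $3n^{-\gamma-3}$. ■

## Appendix C Proof of Theorem 1 for graphs of small diameter

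Now let the diameter be less than $D_0$. We choose new parameters

$$r=\lfloor\alpha\log n\rfloor,\quad m=2^r,\quad k=(s+3)r,\quad L=C_2k,\quad R=L+4k,\quad D=2^{k-1},$$

where the constant $\alpha>0$ is small enough that $s^R\le n^{1/100}$.

### C.1 Isolating many switches

**Lemma 5** *With probability at least $1-2^{-\sqrt n}$, one can select, using auxiliary randomness, a set $S$ of $m$ switches of disjoint gadgets and polynomials $q_a$ for $a\in S$, such that $\deg q_a\le R$, $\|q_a\|\le n$ and*

$$\mathbf 1q_a(M)=e_a+\xi_a,\qquad \xi_a=0\text{ on }\bigcup_{b\in S}B_r(b).$$

*Neither the selection nor the vectors $\xi_a$ depend on the signs of $S$.*

**Proof** *Sites.* A *site* is a geodesic $u_{-1},u_0,\dots,u_R$, which we name by its center $a=u_0$. Every vertex starts such a geodesic, since balls of radius $R$ have fewer than $n$ vertices. Greedily fix at least $n^{0.9}$ sites whose balls $B_R(a)$ are disjoint.

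Let $y_a$ be the run word of site $a$. Call the ports in $B_{L+2k}(a)$ its *inner ports*. The site is *good* if $u_{-1},\dots,u_{2s-1}$ is a gadget and $\mathcal E$ holds. Goodness is determined by the inner ports and has probability $\pi_a\ge\kappa-2^{-k}\ge\kappa/2$.

For sites $a$ and $b$, let the tokens read $y_a$. The *test sets* of $(a,b)$ are the following sets of starting vertices:

- for each $0\le i<L$, those whose token first reaches $b$ at time $i$;
- for each $v\in B_r(b)$, those whose token avoids $b$ before time $L$ and ends at $v$.

There are at most $L+s^{r+1}$ test sets. They lie in $B_{L+r}(b)$ and are determined by $y_a$ and the ports in $B_{L+r}(b)\setminus\{b\}$. Let $U_a$ be the test set of $(a,a)$ with $v=a$. Then $u_L\in U_a\subseteq B_L(a)$. If $a$ is good, (∗) puts every other test set of $(a,a)$ inside $B_{L-k}(a)$.

*Polynomials that ignore the signs.* Put $Z=M_3-P$. Its rows are independent and have mean zero. For each of the $D$ sets $I\subseteq\{1,\dots,k\}$ containing $k$, define

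$$Y_I=Y_kY_{k-1}\cdots Y_1P^{2k},\qquad Y_i=\begin{cases}Z&i\in I,\\P&i\notin I.\end{cases}$$

This is the value of a polynomial of degree $3k$ and norm at most $2^k$. It is unchanged when labels 1 and 2 are exchanged at any vertex.

Put $F(X)=(\mathbf 1Y_I1_X)_I\in\mathbb R^D$. If $X\subseteq B_j(a)$, then $F(X)$ is determined by the ports in $B_{j+3k}(a)$. We claim that

$$Q_a:=\mathbf E\big[F(U_a)F(U_a)^\top\mid\text{inner ports of }a\big]\succeq s^{-6k}\,\mathrm{Id}. \tag{5}$$

Condition on the inner ports. The vector $P^{2k}1_{U_a}$ is nonnegative, is supported in $B_{L+2k}(a)$, and is at least $s^{-2k}$ at $u_{L+2k}$. Put $u^*=u_{L+3k}$ and $\Gamma_I=e_{u^*}Y_I1_{U_a}$. The difference $F(U_a)-\Gamma$ does not depend on the ports at $u^*$. Since $k\in I$, each $\Gamma_I$ has mean zero over those ports. Hence $Q_a\succeq\mathbf E[\Gamma\Gamma^\top]$.

Only descending walks contribute to $\Gamma_I$, and the factor $Y_i$ uses only rows of height $L+2k+i$. Averaging over the height of an index in the symmetric difference gives $\mathbf E[\Gamma_I\Gamma_{I'}]=0$ for $I\ne I'$.

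Let $\chi_i$ be $1$ if label 3 at $u_{L+2k+i}$ is on the down arc, $-1$ if it is on the up arc, and $0$ otherwise. For a descending step $(v,v')$ from that height, $\mathbf E[\chi_iZ(v,v')]$ is $1/s$ if the step is along the geodesic, and $0$ otherwise. So $\mathbf E[\Gamma_I\prod_{i\in I}\chi_i]$ is a sum of nonnegative terms, and the geodesic contributes at least $s^{-3k}$. Thus $\mathbf E[\Gamma_I^2]\ge s^{-6k}$, which proves (5).

*Selecting sites.* Put

$$\tilde F_a=Q_a^{-1/2}F(U_a),\qquad\rho_a=\frac{\mathbb 1\{a\text{ is good}\}}{\pi_a}\cdot\frac{\|\tilde F_a\|_2^2}{D}.$$

Then $\rho_a$ depends only on the ports in $B_R(a)$ and has mean 1. The entries of $F(U_a)$ are at most $2^ks^{R+1}$ in absolute value, so (5) gives $\rho_a=O(s^{3R})\le n^{1/10}$. Using independent coins, *accept* site $a$ with probability $\rho_an^{-1/10}$.

Form $\lceil\sqrt n\rceil$ disjoint batches of sites, each consisting of $m$ groups of $\lceil n^{1/5}\rceil$ sites. In a given batch, every group has an accepted site with probability $1-o(1)$. Let $S$ contain the first accepted site of each group. Given $S$, the numberings of its balls are independent, with densities $\rho_a$ relative to the uniform law. In particular, all its sites are good.

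For $a\in S$, let $H_a$ be the span of $F(X)$ over the test sets $X\ne U_a$ of all pairs $(a,b)$ with $b\in S$. Condition on the inner ports of $a$ and on the other selected balls. This fixes $H_a$ and $Q_a$. The remaining ports of $B_R(a)$ have density $\|\tilde F_a\|_2^2/D$ relative to the uniform law, under which $\tilde F_a$ has identity second-moment matrix. If $\Pi$ is the orthogonal projection onto $Q_a^{-1/2}H_a$, it follows that

$$\mathbf E\,\frac{\|\Pi\tilde F_a\|_2^2}{\|\tilde F_a\|_2^2}=\frac{\dim H_a}{D},\qquad\Pr\big[\|\tilde F_a\|_2^2\le2\big]\le\frac2D .$$

Except with probability $(2\dim H_a+2)/D$, the vector $\tilde F_a$ is therefore at distance at least 1 from $Q_a^{-1/2}H_a$. By (5),

$$\operatorname{dist}(F(U_a),H_a)\ge s^{-3k}. \tag{6}$$

Since $m^2(L+s^{r+1})/D=o(1)$, a batch satisfies (6) for all $a\in S$ with probability at least $1/2$. The batches are independent, and we use the first one that succeeds. Every quantity in this selection is unchanged when labels 1 and 2 are exchanged at any center.

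*The polynomials.* By (6), there is $\theta\perp H_a$ with $\langle\theta,F(U_a)\rangle=1$ and $\|\theta\|_2\le s^{3k}$. Take the shortest such $\theta$, and let $q_a$ be the polynomial $\sum_I\theta_IY_I$ followed by the word $y_a$. Its degree is at most $L+3k$, and its norm is at most $2^k\sqrt D\,s^{3k}\le n$.

The vector $x=\mathbf 1\sum_I\theta_IY_I$ does not depend on the signs. It has weight 1 on $U_a$ and weight 0 on every other test set of $(a,b)$, $b\in S$. While reading $y_a$, a token can reach at most one center. The tokens that first reach $b\in S$ at a given time $i<L$ have total weight zero, so they cancel. The other tokens never use a port at a vertex of $S$. Thus $xM_{y_a}$ does not depend on the signs, and it agrees with $e_a$ on every ball $B_r(b)$, $b\in S$. ■

### C.2 Removing the dependence on the signs

Condition on the selection in Lemma 5 and on the numbering apart from the signs of $S$. The signs remain uniform. Put $x_a=e_a+\xi_a$ and

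$$\tilde M_\sigma=\Big(I-\sum_{a\in S}e_a^\top x_a\Big)M_\sigma .$$

For $v\notin S$, row $v$ of this matrix is $e_vM_\sigma$. For $a\in S$, row $a$ is $-\xi_aM_\sigma$. Since $\xi_a$ vanishes on $S$, no row depends on the signs. Write $\tilde M_z$ for the product along a word $z$.

Under these matrices, a token that leaves $S$ is replaced by tokens at distance at least $r$ from $S$, of total absolute weight at most $\|\xi_a\|_1\le n^2$. Along any trajectory this happens at most once in $r$ consecutive steps. Therefore

$$\|e_w\tilde M_z\|_1\le n^{2\lceil|z|/r\rceil}.$$

As $m=n^{\Omega(1)}$, there is a constant $d$ with $\binom md\ge2n^{\gamma+4}$. Let $\mathcal T$ be the family of $d$-element subsets of $S$. Lemma 1 applies with $\Lambda=(d+1)D_0$, and $K=C_1\Lambda=O(r)$. For $|z|\le K$, telescoping gives

$$c(w\cdot z)-e_w\tilde M_zc=\sum_{i=1}^{|z|}\sum_{a\in S}\big(e_w\tilde M_{z_1\cdots z_{i-1}}\big)(a)\;x_aM_{z_i\cdots z_{|z|}}c .$$

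Since $x_a=\mathbf 1q_a(M)$, the right side is at most

$$Kn^{2\lceil K/r\rceil+1}\,\eta_{R+K}(c)=n^{O(1)}\eta_{R+K}(c)$$

in absolute value. Apply Lemma 2 to $H=\{z\mapsto e_w\tilde M_zc:c\in\mathbb R^V\}$, which has dimension at most $n$. This proves Proposition 1 with failure probability at most $n^{-\gamma-3}+2^{-\sqrt n}$, and completes the proof of Theorem 1. ■

## Appendix D Proof of Theorem 3

Fix a well-conditioned numbering. Let $V_j$ be the class occupied by the walk when $j$ letters remain. For $y\in\Sigma^\ell$, let $p_y$ be the law on $V_j$ of $u\cdot y$, where $u$ is uniform in $V_{j+\ell}$. It is the restriction of $\mathbf 1M_y/|V_j|$ to $V_j$. Let $W_j$ have rows $s^{-\ell/2}p_y$. By Theorem 1,

$$\|W_jc\|_2\ge\beta\|c\|_\infty,\qquad\beta=s^{-\ell/2}n^{-C-1}=n^{-O(1)}. \tag{7}$$

### D.1 Forgetting the start

Call a word *resetting* if it maps each class to a single vertex.

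**Lemma 6** *For $\zeta\in(0,1)$ there is an even $J\le n^{O(1)}\log(2/\zeta)$ such that a uniform word of length at least $J$ is resetting with probability at least $1-\zeta$. After such a word, the position from any start is within total variation distance $\zeta$ of uniform on its class.*

**Proof** Take variances of vectors under the uniform law on the relevant class. For uniform $y\in\Sigma^\ell$, the law of total variance gives

$$\operatorname{Var}(c)=\mathbf E_y\operatorname{Var}(M_yc)+\operatorname{Var}_y(p_yc).$$

By (7) applied to $c$ minus its mean, the last term is at least $\beta^2\operatorname{Var}(c)$. So each block of $\ell$ letters multiplies the expected variance by at most $1-\beta^2$.

The indicators of the vertices of a class have total variance at most 1. A nonconstant 0–1 vector has variance at least $1/(2n)$. Hence a word of length $j$ fails to be resetting with probability at most $4n(1-\beta^2)^{\lfloor j/\ell\rfloor}$. The last claim follows by coupling with a uniform start. ■

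Below, $\zeta=(\epsilon/n)^{C''}$ for a large constant $C''$. We choose $C'$ so that $t\ge3J+\ell$.

### D.2 The backward sweep

For $u\in V_j$ and $z\in\Sigma^j$, put $f_u^j(z)=f(u\cdot z)$. Inner products of functions use the uniform probability on $\Sigma^j$. For $j=0,\dots,2J$ the learner constructs at most $n$ orthonormal functions $\phi^j_i$. Let $\epsilon_j$ be the largest distance from any $f_u^j$ to their span. We begin with the constant function, so $\epsilon_0=0$.

Given level $j-1$, form the orthonormal functions

$$\psi_{\sigma,i}(\tau z)=\sqrt s\;\mathbb 1\{\tau=\sigma\}\,\phi_i^{j-1}(z).$$

Since $f^j_u(\sigma z)=f^{j-1}_{u\cdot\sigma}(z)$, each $f_u^j$ is within $\epsilon_{j-1}$ of their span. Let $A$ be the matrix of coefficients $A(u,\psi)=\langle f_u^j,\psi\rangle\in[-1,1]$.

Write an example as $x=x'yz$ with $|y|=\ell$ and $|z|=j$. By Lemma 6, $\mathbf E[f(v_0\cdot x)\psi(z)\mid y]$ is within $2\zeta$ of $(p_yA)(\psi)$. One statistical query estimates it within $\zeta$. Indeed, $\psi$ is evaluated by $j$ matrix products, truncating it at $\pm2/\zeta$ changes the expectation by at most $\zeta/2$, and each $y$ has probability $s^{-\ell}$.

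After scaling, we have a matrix $\hat A$ within $\nu=3\zeta\sqrt{sn}$ of $W_jA$ in operator norm. Let the $\phi_i^j$ be the combinations of the functions $\psi$ given by the top $n$ right singular vectors of $\hat A$. If there are fewer than $n$ functions, keep them all. Let $\Pi$ be the corresponding projection.

Since $W_jA$ has rank at most $n$, we have $\|\hat A(I-\Pi)\|\le\nu$, and hence $\|W_jA(I-\Pi)\|\le2\nu$. By (7), every row of $A(I-\Pi)$ has Euclidean length at most $2\nu/\beta$. Therefore

$$\epsilon_j^2\le\epsilon_{j-1}^2+(2\nu/\beta)^2,\qquad\text{so}\qquad\epsilon_j^2\le 72Jsn\zeta^2/\beta^2\le n^{O(1)}\zeta .$$

For $J\le j\le2J$, let $\bar f^j(z)$ be the expected label given the suffix $z\in\Sigma^j$. It is a convex combination of the $f_u^j$, so it is within $\epsilon_j$ of the span of the $\phi_i^j$. Estimate each coefficient $\langle\bar f^j,\phi_i^j\rangle$ within $\zeta$ by a query. Round the resulting function to a Boolean function $g$. On resetting words $\bar f^j$ agrees with every $f_u^j$. Thus, for all $u\in V_j$,

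$$\Pr_{z\in\Sigma^j}[g(z)\ne f(u\cdot z)]\le\zeta+4(\epsilon_j+\zeta\sqrt n)^2\le n^{O(1)}\zeta . \tag{8}$$

### D.3 Building the automaton

Suppose first that the learner knows the number of classes. Index the classes $V_i$ modulo this number. For $u,v$ in one class, define the pseudometric

$$\Delta(u,v)=\max_{j<J:\ u,v\in V_j}\ \Pr_{z\in\Sigma^j}[f(u\cdot z)\ne f(v\cdot z)].$$

Put $\theta=\epsilon/(16J)$. For the analysis, fix a vertex $o_i\in V_i$. For each class, the learner draws $O(n\log n)$ uniform words $y$ of length $J$. We say that $y$ *names* $o_i\cdot y\in V_i$ and that $y\sigma$ names $o_i\cdot y\sigma\in V_{i-1}$.

With probability at least $9/10$, all of the following hold.

1. Every vertex is named by a drawn word. This follows from Lemma 6.
2. For every name $y$ of a vertex $u$, and every $j<J$ with $u\in V_j$, the function $z\mapsto g(yz)$ differs from $f_u^j$ on at most a $\theta/3$ fraction of $\Sigma^j$. By (8) and Markov's inequality, this fails with probability $n^{O(1)}J\zeta/\theta$, which is below $1/100$ for large $C''$.
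3. By sampling words $z$ and evaluating $g$, the learner estimates $\Delta$ within $\theta$ for all pairs of names in a class. Given item 2, this follows from Hoeffding's inequality.

In each class, keep a maximal set of drawn words whose pairwise estimated distances exceed $\theta$. These are the states of the hypothesis. They name distinct vertices, so there are at most $n$ of them. Every vertex is within $2\theta$ of one that they name.

On letter $\sigma$, send state $y$ to the kept word of the next class with the least estimated distance to $y\sigma$. The true distance between the two named vertices is at most $4\theta$. A state $y$ of class $V_0$ outputs $g(y)$, which is correct by item 2 with $j=0$. Other outputs are arbitrary. Start at any state of class $V_t$.

Let $z$ be the last $J$ letters of a test word, and let $u$ be the vertex named by the hypothesis state just before $z$. Starting from $u$, replace the true transitions along $z$ by the learned ones, one at a time from the left. Each replacement moves the current vertex by at most $4\theta$ in $\Delta$, and the remaining letters are uniform and independent of it. So the hypothesis differs from $f(u\cdot z)$ with probability at most $4\theta J$. When $z$ is resetting, $f(u\cdot z)$ is the true label. The error is therefore at most $4\theta J+\zeta\le\epsilon/2$.

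Finally, run the construction for both possible numbers of classes and discard any output with more than $n$ states. Estimate the errors of the remaining outputs with tolerance $\epsilon/4$, and return the one with the smaller estimate. ■
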